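# The Number of Equilibria in Mean-Field Adherence Control of Vehicle Rebalancing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brar, Su, Kaur, and Zardini describe the adherence of $K$ drivers by a mean-field recursion. Their control design relies on a unique, globally attracting equilibrium, which they establish when the recommendation intensity $u$ is at least the baseline participation probability $p$. We determine how far this result extends and how badly it can fail, in the same setting of constant control and i.i.d. Poisson demand. Global convergence and the control design extend to $u\ge p/2$, and no smaller constant guarantees uniqueness. Our main result is that the largest number of attracting equilibria, over all $p$, $u$, and demand rates, is
$$(1+o(1))\,(72K/\ln K)^{1/6}\qquad(K\to\infty).$$
This number is attained with $u/p\to1/2$. The multiplicity is created by the mean-field closure. When drivers share $p$ and $u$, the underlying stochastic model has at most three equilibria, and on our extremal instances it converges almost surely to a single one. The constructed attractors cluster as $K$ grows, but they can be well separated in small fleets. We give a 50-driver instance with four attracting adherence levels between $0.71$ and $0.84$.

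## I. Introduction

In Mobility-on-Demand systems with human drivers, a rebalancing recommendation changes supply only when drivers follow it. Adherence-aware models [2] represent a driver's confidence by a Beta reputation score [3], and have recently been combined with cashback and surge pricing [4]. Brar, Su, Kaur, and Zardini [1] study the resulting feedback between confidence and congestion. They reduce a stochastic model of $K$ drivers to a deterministic recursion, prove global convergence for $u\ge p$, and maximize steady-state throughput under an adherence floor.

Less is known about $u<p$, where the platform asks drivers to participate less than they otherwise would. This is the relevant regime in an oversupplied market. Feedback is then positive: greater adherence reduces congestion, which raises adherence further. For this regime, [1, Theorem III.2] gives a contraction test for uniqueness, and [1, Example III.1] plots an instance with several equilibria. The number of equilibria, and their relation to the stochastic model, are not determined there. We know of no later work that determines them.

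Multiplicity also occurs in related models. Li, Wang, and Courcoubetis [5] prove finiteness and robust multiplicity of equilibria for tie-broken best-response dynamics in a three-location ride-hailing game. More generally, mean-field fixed points must be interpreted with care when they are not unique [6], and moment closures preserve bifurcations only under suitable conditions [7]. We quantify this difficulty for the closure of [1].

Our contributions are as follows. First, we show that $1/2$ is the smallest ratio $u/p$ that guarantees a unique limit. This holds for both the recursion and the stochastic model. Second, we prove that the stochastic model with common $p$ and $u$ has at most three equilibria. Finally, and principally, we construct instances in which the recursion has $(1-o(1))(72K/\ln K)^{1/6}$ attracting equilibria while the stochastic model has one. We prove a matching upper bound, including the constant.

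Several tools are borrowed. The upper bound uses a discrete form of Rogers' sublevel-set argument [8], whose extremal Chebyshev polynomial also guides our construction. The contraction in logarithmic coordinates follows the scalability idea from power control [9], [10]. The three-equilibrium bound uses variation diminishing for Bernstein polynomials [11], and the trapping argument is of a kind familiar from urn theory [12].

Section II states the two models, Section III contains the results and proofs, and Section IV works out a small instance.

## II. Model Formulation

Both models are those of [1], with constant control and i.i.d. demand. Throughout, $K\ge2$ and $\lambda>0$.

### A. Microscopic Model

Driver $i$ has a baseline probability $p_i\in(0,1]$, a recommendation intensity $u_i\in[0,1]$, and pseudo-counts $0<\alpha_i(t)<n_i(t)$. The driver's adherence is $x_i(t):=\alpha_i(t)/n_i(t)$. Given the past, the participation indicators $B_i(t)$ are independent Bernoulli variables with means
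$$q_i(t):=p_i+(u_i-p_i)x_i(t).$$
Demand $D(t)\sim\mathrm{Poisson}(\lambda)$ is drawn independently. A uniformly random set of $\min\{D(t),\sum_jB_j(t)\}$ participants is allocated, and $A_i(t)$ indicates whether driver $i$ belongs to it. The updates are
$$\alpha_i(t+1)=\alpha_i(t)+A_i(t),\qquad n_i(t+1)=n_i(t)+B_i(t).$$

For $a>0$ and $D\sim\mathrm{Poisson}(\lambda)$, let
$$g(a):=\mathbb E[\min(1,D/a)].$$
At adherence vector $\mathbf x$, a participating driver $i$ is allocated with probability
$$\Psi_i(\mathbf x):=\mathbb E[g(1+M_{-i})],\qquad M_{-i}:=\sum_{j\ne i}B_j .$$

**Definition II.1 (Microscopic equilibrium).** *A microscopic equilibrium is a vector $\mathbf x\in[0,1]^K$ with $\Psi(\mathbf x)=\mathbf x$. The fleet is homogeneous if $p_i=p$ and $u_i=u$ for all $i$. Its initial beliefs may still differ.*

For a homogeneous fleet, put $q(x):=p+(u-p)x$ and
$$S(x):=\Psi_i(x,\dots,x)=\mathbb E\big[g\big(1+\mathrm{Bin}(K-1,q(x))\big)\big].$$

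### B. Mean-Field Approximation

The closure of [1] replaces the binomial variable by its mean:
$$s(x):=g\big(1+(K-1)q(x)\big).$$
Starting from $\bar x(0)\in(0,1)$ and $\bar n(0)>0$, the recursion is
$$\begin{aligned}
\bar n(t+1)&=\bar n(t)+q(\bar x(t)),\\
\bar x(t+1)&=\bar x(t)+\gamma(t)\big(s(\bar x(t))-\bar x(t)\big),
\end{aligned}\tag{1}$$
where $\gamma(t):=q(\bar x(t))/\bar n(t+1)$.

**Definition II.2 (Mean-field equilibrium counts).** *A mean-field equilibrium is a fixed point of $s$ in $[0,1]$. It is attracting if $s(x)-x$ is positive immediately to its left and negative immediately to its right. We write $\mathcal E(K)$ and $\mathcal A(K)$ for the largest numbers of mean-field equilibria and attracting mean-field equilibria, over $p\in(0,1]$, $u\in[0,1]$, and $\lambda>0$.*

When (1) has a unique limit $x^\infty(u)$, the steady-state throughput is $\Gamma^\infty(u):=q(x^\infty(u))\,x^\infty(u)$.

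## III. Theoretical Analysis

### A. Standing Notation

Write $\delta^2f(k):=f(k+1)-2f(k)+f(k-1)$ and define
$$\begin{aligned}
\pi_k&:=\mathbb P(D=k), & h(a)&:=\mathbb E[\min(a,D)]=a\,g(a),\\
m_k&:=\sum_{j\le k}j\pi_j=\lambda\,\mathbb P(D\le k-1), & w_k&:=g(k)-g(k+1).
\end{aligned}$$
The function $g$ is continuous, takes values in $(0,1)$, and is strictly decreasing on $[1,\infty)$. Hence $s$ and $S$ have fixed points, all in $(0,1)$. The function $h$ is increasing and affine between consecutive integers. Since $h(k+1)-h(k)=\mathbb P(D>k)$, we have $\delta^2h(k)=-\pi_k$ for $k\ge1$.

Whenever $u<p$, we use the parameters
$$b:=1+(K-1)p,\qquad c:=(K-1)(p-u),\tag{2}$$
so that $s(x)=g(b-cx)$. Their admissible range is exactly $1\le b-c<b\le K$.

**Lemma III.1 (Decrements of $g$).** *For $k\ge1$, $w_k=m_k/(k(k+1))$. The sequence $(w_k)$ is unimodal, and*
$$w_k=\frac{k-1}{k+1}\,w_{k-1}+\frac{2}{k+1}\cdot\frac{\pi_k}{2}\qquad(k\ge2).\tag{3}$$

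*Proof.* A demand value $j\le k$ contributes $\pi_j(j/k-j/(k+1))$ to $w_k$, and larger values contribute nothing. This gives the formula and (3). In particular, $2w_k$ is a weighted average of $\pi_1,\dots,\pi_k$.

If $w_k<w_{k-1}$, then (3) gives $\pi_k<2w_k\le\max_{j\le k}\pi_j$. Thus $k$ is past the Poisson mode and $\pi_{k+1}\le\pi_k<2w_k$. By (3), $w_{k+1}<w_k$. ∎

### B. Equilibria and Long-Run Behavior

**Lemma III.2 (Mean-field trajectories).** *Let $u<p$. Every trajectory of (1) converges monotonically to the nearest equilibrium in the direction of $s(\bar x(0))-\bar x(0)$. Thus each attracting equilibrium is the limit for an open interval of values $\bar x(0)$, whatever $\bar n(0)$ is.*

*Proof.* The map $s$ is nondecreasing. Suppose $s(\bar x(0))>\bar x(0)$, and let $x^\star$ be the nearest equilibrium above $\bar x(0)$. On $[\bar x(0),x^\star)$ we have $x<s(x)\le x^\star$. Since $\gamma(t)\in[0,1]$, the trajectory is nondecreasing and bounded by $x^\star$.

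Moreover, $q(\bar x(t))\ge p(1-x^\star)>0$ and $\bar n(t)\le\bar n(0)+t$, so $\sum_t\gamma(t)=\infty$. The limit must therefore be a zero of $s(x)-x$. The decreasing case is the same, with $q(\bar x(t))\ge p(1-\bar x(0))$. A trajectory starting at an equilibrium is constant. ∎

**Lemma III.3 (Microscopic averaging).** *Put $s_i(t):=\Psi_i(\mathbf x(t))$. Almost surely, for every $i$,*
$$\liminf_t s_i(t)\le\liminf_t x_i(t)\le\limsup_t x_i(t)\le\limsup_t s_i(t).$$
*In particular, almost surely, if $\mathbf x(t)$ converges then its limit is a microscopic equilibrium.*

*Proof.* We use Lévy's extension of the Borel–Cantelli lemma [13, §12.15]. Almost surely, a sum of adapted indicators is finite if the sum of their conditional probabilities is finite, and otherwise the ratio of the two partial sums tends to one.

If $\sum_tq_i(t)<\infty$, driver $i$ participates finitely often. Then $x_i(t)$ is eventually a constant below one, and $q_i(t)\ge p_i(1-x_i(t))$ contradicts summability. So $\sum_tq_i(t)=\infty$ almost surely. Since $s_i(t)\ge g(K)>0$, applying Lévy's result to $A_i$ and $B_i$ gives
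$$x_i(t)=(1+o(1))\,\frac{\sum_{\tau<t}q_i(\tau)s_i(\tau)}{\sum_{\tau<t}q_i(\tau)} .$$
The fraction is a weighted average with divergent total weight, which proves the inequalities. The last claim follows from continuity of $\Psi$. ∎

### C. Global Convergence for $u\ge p/2$

**Theorem III.1 (Half the baseline suffices).** *For every $K\ge2$ and $\lambda>0$:*

1. *If $u\ge p/2$, the mean-field equilibrium is unique and every trajectory of (1) converges to it.*
2. *On $[p/2,1]$, $x^\infty$ is continuous and strictly decreasing, and $\Gamma^\infty$ is strictly increasing.*
3. *If $u_i\ge p_i/2$ for all $i$, the microscopic equilibrium is unique and $\mathbf x(t)$ converges to it almost surely.*

*Proof.* 1) The case $u\ge p$ is [1, Theorem III.3]. Let $p/2\le u<p$, so that $b-c\ge b/2$. With $a=b-cx\in[b-c,b]$, the equilibrium equation is $c\,h(a)=a(b-a)$. Its left side increases and its right side strictly decreases on this interval. The root is therefore unique, and Lemma III.2 gives convergence.

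2) Continuity follows from uniqueness and compactness. For each $u$, $s(x)-x$ is positive below its unique root and negative above it. For fixed $x>0$, $s(x)$ strictly decreases in $u$, so the root strictly decreases too. The equilibrium congestion $a$ satisfies $g(a)=x^\infty$ and hence strictly increases. So does $\Gamma^\infty=(1-1/a)h(a)/(K-1)$.

3) The map $\Psi$ takes values in the box $\mathcal B:=[g(K),g(1)]^K$. On $\mathcal B$ we have $p_j(1-g(1)/2)\le q_j\le1$. Since $g(1)<1$, there is $\kappa<1$ such that
$$\left|\frac{d\ln q_j}{d\ln x_j}\right|=\left|1-\frac{p_j}{q_j}\right|\le\kappa\qquad\text{for all }j.$$
Let $M:=M_{-i}$. Conditioning on $B_j$ gives $q_j|\partial\Psi_i/\partial q_j|=\mathbb E[B_jw_M]$ for $j\ne i$, where $w_0:=0$. Since $h(M)\le h(M+1)$, we have $Mw_M\le g(M+1)$. Consequently,
$$\sum_{j\ne i}q_j\left|\frac{\partial\Psi_i}{\partial q_j}\right|=\mathbb E[Mw_M]\le\Psi_i .$$
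By the chain rule, $\Psi$ is a $\kappa$-contraction of $\mathcal B$ in the metric $d(\mathbf x,\mathbf x'):=\max_j|\ln x_j-\ln x_j'|$. It has a unique fixed point $\mathbf x^\star$.

By Lemma III.3, all limit points of $\mathbf x(t)$ lie in $\mathcal B$ almost surely. Let $\Delta:=\limsup_td(\mathbf x(t),\mathbf x^\star)$. Every limit point of $\Psi(\mathbf x(t))$ is within distance $\kappa\Delta$ of $\mathbf x^\star$. Lemma III.3 then gives $\Delta\le\kappa\Delta$, so $\Delta=0$. ∎

*Remark III.1.* Uniqueness in part 1 also follows from the contraction test of [1], once one observes that $|g'(a)|\le1/a$. By part 2, the largest feasible control maximizes throughput under an adherence floor on all of $[p/2,1]$. Thus [1, Algorithm 1] applies on this larger interval, and the extra hypothesis [1, Eq. (33)] is unnecessary.

### D. Microscopic Equilibria for $u<p$

For $1\le k\le K-1$, let $P_k(q):=\mathbb P(1+\mathrm{Bin}(K-2,q)=k)$. For $k\ge1$, let $v_k:=1-cw_k$. Differentiating the binomial expectation gives
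$$1-S'(x)=\sum_{k=1}^{K-1}P_k(q(x))\,v_k .\tag{4}$$

**Theorem III.2 (At most three equilibria).** *Consider a homogeneous fleet with $u<p$. Its microscopic equilibria are the vectors $(x,\dots,x)$ with $S(x)=x$, and there are at most three. If there is only one, $\mathbf x(t)$ converges to it almost surely.*

*Proof.* For $i\ne j$, let $\omega:=\mathbb E[w_{1+\sum_{l\ne i,j}B_l}]\ge0$. Then $\Psi_i-\Psi_j=(q_i-q_j)\omega$. At an equilibrium this reads
$$x_i-x_j=-(p-u)\,\omega\,(x_i-x_j),$$
so $x_i=x_j$.

Define the polynomial
$$Z(q):=(p-u)\,\mathbb E[h(\mathrm{Bin}(K,q))]-Kq(p-q).$$
It satisfies $Z(0)=0$ and $Z(q(x))=(p-u)Kq(x)(S(x)-x)$. Thus distinct fixed points of $S$ give distinct zeros of $Z$ in $(0,1)$. There is at least one such zero, and $Z(p)>0$, so $Z$ is not affine. Using $\delta^2h(k)=-\pi_k$,
$$Z''(q)=K\sum_{k=1}^{K-1}P_k(q)\,(2-c\pi_k).$$
Because $(\pi_k)$ is unimodal, the sequence $(2-c\pi_k)$ changes sign at most twice. Descartes' rule in the variable $q/(1-q)$ shows that $Z''$ has at most two zeros in $(0,1)$. By Rolle's theorem, $Z$ has at most four zeros in $[0,1)$, one of which is $0$.

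Finally, each $\Psi_i$ is continuous and nondecreasing in every coordinate. By Lemma III.3, $X:=\max_i\limsup_tx_i(t)$ satisfies $X\le S(X)$ almost surely. Hence $X$ is at most the largest fixed point of $S$. Similarly, $\min_i\liminf_tx_i(t)$ is at least the smallest. ∎

**Theorem III.3 (Sharpness of $1/2$).** *For every $\theta\in[0,1/2)$ there are $\rho>0$ and $0<x_-<x_+<1$ with the following property. For all large $K$, consider the homogeneous fleet with $p=1$, $u=\theta$, and $\lambda=\rho K$. Then $S$ has exactly three fixed points and $s$ has at least three. From any initial beliefs, each of the events*
$$\{\max_ix_i(t)\le x_-\text{ eventually}\},\qquad\{\min_ix_i(t)\ge x_+\text{ eventually}\}$$
*has positive probability.*

*Proof.* Since $4\theta(1-\theta)<1$, we can choose $\theta<\rho<1/(4(1-\theta))$. Define $x_\pm$ by $q(x_-)=1/2$ and $q(x_+)=(\theta+\rho)/2$. By the law of large numbers, $S(x_-)$ and $s(x_-)$ tend to $2\rho<x_-$, while $S(x_+)$ and $s(x_+)$ tend to $1>x_+$. The intermediate value theorem and Theorem III.2 give the counts.

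Fix a large $K$ and $\varepsilon\in(0,1)$ with $S(x_-)\le x_--\varepsilon$. While $\max_jx_j\le x_-$, the increment $\xi:=A_i-x_-B_i$ has conditional mean at most $-\varepsilon q_i$ and conditional second moment at most $q_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\varepsilon\xi}$ is at most one. Therefore
$$V(t):=\sum_i\exp\big(\varepsilon(\alpha_i(t)-x_-n_i(t))\big)$$
is a supermartingale until some $x_j$ exceeds $x_-$, at which time $V>1$.

A long enough initial run with full participation and zero demand has positive probability and makes $V<1/2$. By the maximal inequality for nonnegative supermartingales, no $x_j$ exceeds $x_-$ afterwards with conditional probability at least $1/2$. For the second event, use $x_+n_i-\alpha_i$ in the exponent and an initial run with full participation and $D(t)\ge K$. ∎

### E. Geometry of the Mean-Field Equilibrium Equation

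For $u<p$, define
$$y(a):=c\,h(a)-a(b-a),\qquad y_k:=y(k).$$
We call an interval $[k,k+1]$ with integer $k\ge1$ a *cell*.

**Lemma III.4 (Lattice form).** *The map $x\mapsto b-cx$ is a bijection from the mean-field equilibria to the zeros of $y$ in $[1,\infty)$. An equilibrium is attracting exactly when $y$ changes from negative to positive at the corresponding zero. For $k\ge1$ and $\tau\in[0,1]$,*
$$y(k+\tau)=(1-\tau)y_k+\tau y_{k+1}-\tau(1-\tau),\tag{5}$$
$$\delta^2y(k)=2-c\pi_k,\tag{6}$$
$$\frac{y_{k+1}}{k+1}-\frac{y_k}{k}=1-cw_k=v_k,\qquad b=k+c\,g(k)-\frac{y_k}{k}.\tag{7}$$
*If $y_k,y_{k+1}\in(0,1/4)$, the cell $[k,k+1]$ contains two zeros, one of which is attracting.*

*Proof.* For $a=b-cx$ we have $y(a)=ca(s(x)-x)$. Conversely, a zero $a$ satisfies $(b-a)/c=g(a)\in(0,1)$. Since $a$ decreases as $x$ increases, the first two claims follow.

Identity (5) holds because $h$ is affine on cells. Identity (6) follows from $\delta^2h(k)=-\pi_k$, and (7) from $y_k/k=cg(k)-b+k$. Under the last hypothesis, the quadratic (5) is positive at both ends of the cell and negative at its midpoint. ∎

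The count is thus governed by how long the sequence $(y_k)$ can remain in a strip of height $1/4$. By (6) and (7), a long stay requires both $c\pi_k\approx2$ and $cw_k\approx1$. The next lemma locates the indices above $\lambda$ at which these requirements are compatible. Put
$$r_k:=\frac{\pi_k}{w_k},\qquad\eta:=\sqrt{\frac{\ln\lambda}{\lambda}},\qquad\varphi(z):=z\ln z-z+1 .$$
The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

**Lemma III.5 (Poisson estimates).** *Let $\lambda\to\infty$. Uniformly over integers $k\in(\lambda,2\lambda]$,*
$$r_k\asymp\sqrt\lambda\;e^{-\lambda\varphi(k/\lambda)}.\tag{8}$$
*If in addition $1\le r_k\le3$, then*
$$k/\lambda=1+(1+o(1))\eta,\qquad m_k=\lambda(1-O(\eta)).\tag{9}$$

*Proof.* The central limit theorem gives $m_k\asymp\lambda$, and hence $w_k\asymp1/\lambda$. Stirling's formula gives $\pi_k\asymp\lambda^{-1/2}e^{-\lambda\varphi(k/\lambda)}$. This proves (8).

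If $1\le r_k\le3$, then $\lambda\varphi(k/\lambda)=\frac12\ln\lambda+O(1)$. The function $\varphi$ is strictly increasing on $[1,2]$, and $\varphi(z)\sim(z-1)^2/2$ as $z\to1$. This gives the estimate for $k$. Finally, $\pi_k=O(1/\lambda)$, and comparison with a geometric series gives
$$1-\frac{m_k}{\lambda}=\mathbb P(D\ge k)\le\frac{\pi_k}{1-\lambda/k}=O\Big(\frac1{\lambda\eta}\Big)=O(\eta).\qquad∎$$

### F. Upper Bound on the Number of Mean-Field Equilibria

**Theorem III.4 (Upper bound).** *As $K\to\infty$,*
$$\mathcal E(K)\le(2+o(1))(72K/\ln K)^{1/6}.$$

*Proof.* By Theorem III.1, it suffices to bound the count along an arbitrary sequence of instances with $u<p$ and $K\to\infty$. Let
$$\mathcal L:=\{k\ge1:\ 0\le y_k\le1/4\}.$$
This set is finite because $y_k\to\infty$ as $k\to\infty$.

*Step 1: Reduction to lattice points.* By (6) and unimodality of $(\pi_k)$, the differences $y_{k+1}-y_k$ are nondecreasing, then decreasing, then nondecreasing, where phases may be empty. The cells therefore split into at most four runs on each of which $(y_k)$ is monotone. It follows that $\mathcal L$ is a union of at most four integer intervals. Also, at most four cells have one endpoint value below $0$ and the other above $1/4$.

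By (5), a cell has no zero if both endpoint values are negative or both exceed $1/4$. Every cell has at most two zeros, and at most $|\mathcal L|+4$ cells have an endpoint in $\mathcal L$. Hence there are at most $2|\mathcal L|+16$ equilibria.

Put $\ell:=\lceil K^{1/10}\rceil$ and
$$\mathcal L^\circ:=\{k:\ k-\ell,\dots,k+\ell\in\mathcal L\}.$$
Then $|\mathcal L|\le|\mathcal L^\circ|+8\ell$. It remains to prove $|\mathcal L^\circ|\le(1+o(1))(72K/\ln K)^{1/6}$, and we may assume $|\mathcal L^\circ|\ge5$.

*Step 2: Location of $\mathcal L^\circ$.* Choose any $k\in\mathcal L^\circ$ in each instance. Then $k>\ell\to\infty$. By (6) and (7),
$$c\pi_k,\ c\pi_{k+1}\in[3/2,\,5/2],\qquad|1-cw_k|\le\frac1{4k}.$$
Thus $1\le r_k\le3$ for large $K$. Also $\lambda/(k+1)=\pi_{k+1}/\pi_k\ge3/5$, so $\lambda\to\infty$ and $k\le2\lambda$.

Suppose $k\le\lambda$. For $0\le i\le k$ we would have
$$\frac{\pi_{k-i}}{\pi_k}\le\prod_{l<i}\Big(1-\frac lk\Big)\le e^{-i(i-1)/(2k)}.$$
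Summing gives $m_k=O(k^{3/2}\pi_k)$. Then $r_k$ is at least a constant multiple of $\sqrt k$, a contradiction. Hence $k>\lambda$, and (9) holds.

We record two consequences. Since $g(k)\ge m_k/k=(k+1)w_k$, identity (7) gives
$$K\ge b\ge k+(k+1)cw_k-1=(2-o(1))\lambda.\tag{10}$$
Next, $\pi_j$ decreases for $j\ge k$. Summing (6) gives
$$\ell(2-c\pi_k)\le\sum_{j=k}^{k+\ell-1}\delta^2y(j)=(y_{k+\ell}-y_{k+\ell-1})-(y_k-y_{k-1})\le\frac12 .$$
Thus $c\pi_k\ge2-o(1)$.

Apply this last bound at $\max\mathcal L^\circ$, and apply (9) at $\min\mathcal L^\circ$. Uniformly for $\min\mathcal L^\circ\le j\le\max\mathcal L^\circ-3$, we obtain
$$y_{j+3}-3y_{j+2}+3y_{j+1}-y_j=c\pi_{j+1}\Big(1-\frac{\lambda}{j+2}\Big)\ge(2-o(1))\eta.\tag{11}$$

*Step 3: A sublevel-set estimate.* This step adapts [8]. For integers $j_0<j_1<j_2<j_3$, consider the divided difference
$$y[j_0,j_1,j_2,j_3]:=\sum_{i=0}^3\frac{y_{j_i}}{\prod_{l\ne i}(j_i-j_l)}.$$
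If an integer $j\in(j_0,j_3)$ is not a node, then
$$(j_3-j_0)\,y[j_0,j_1,j_2,j_3]=(j-j_0)\,y[j_0,j_1,j_2,j]+(j_3-j)\,y[j,j_1,j_2,j_3].$$
By induction on $j_3-j_0$, the divided difference is a convex combination of divided differences at four consecutive integers in $[j_0,j_3]$. Each of those equals one sixth of the left side of (11). So for nodes in $\mathcal L^\circ$, the divided difference is at least $(1/3-o(1))\eta$.

Let $n:=\lfloor(|\mathcal L^\circ|-1)/4\rfloor$. Choose as nodes the elements of $\mathcal L^\circ$ with ranks $0,n,3n,4n$, counting from zero. Distances between nodes are at least the differences of their ranks. Subtracting $1/8$ from $y$ leaves the divided difference unchanged, and $|y_k-1/8|\le1/8$ on $\mathcal L$. Therefore
$$\Big(\frac13-o(1)\Big)\eta\le\frac1{8n^3}\Big(\frac1{12}+\frac16+\frac16+\frac1{12}\Big)=\frac1{16n^3}.$$
It follows that
$$|\mathcal L^\circ|\le4n+4\le(1+o(1))\Big(\frac{12}{\eta}\Big)^{1/3}=(1+o(1))\Big(\frac{144\lambda}{\ln\lambda}\Big)^{1/6}.$$
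Since $\lambda/\ln\lambda$ is eventually increasing, (10) completes the proof. ∎

### G. A Matching Construction

**Theorem III.5 (Many mean-field attractors, one microscopic limit).** *There are parameters $(p,u,\lambda)$ depending on $K$, with $p\to1$, $u\to1/2$, and $\lambda/K\to1/2$, such that for all large $K$:*

1. *The recursion (1) has at least $(1-o(1))(72K/\ln K)^{1/6}$ attracting equilibria. These persist under sufficiently small changes of $(p,u,\lambda)$.*
2. *The homogeneous fleet with the same parameters has exactly one microscopic equilibrium, and converges to it almost surely from any initial beliefs.*

*Proof.* *Step 1: Choice of the center.* Set $\lambda:=K/2-K^{2/3}$. By (8), $r_{\lfloor\lambda\rfloor+1}\to\infty$ and $r_{\lfloor2\lambda\rfloor}\to0$. Let $k_0$ be the least integer above $\lambda$ with $r_{k_0}\le2$. Then $k_0\le2\lambda$ and $r_{k_0-1}>2$.

Since $\pi_{k_0}/2\le w_{k_0}$, identity (3) gives $w_{k_0-1}\ge w_{k_0}$. Hence
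$$2\ge r_{k_0}\ge\frac{\lambda}{k_0}\,r_{k_0-1}>\frac{2\lambda}{k_0}\ge1 .$$
So (9) holds at $k_0$, and the same display gives $r_{k_0}=2+O(\eta)$.

*Step 2: Choice of $p$ and $u$.* Let $R$ be an even integer nearest to $(3/(2\eta))^{1/3}$. Using the Chebyshev polynomial $T(z):=4z^3-3z$, define
$$Y(j):=\frac{1+T(j/R)}8 .$$
We require $y_{k_0}=Y(0)$ and $y_{k_0+1}=Y(1)$. By (7), this amounts to setting
$$c:=\frac1{w_{k_0}}\Big(1+\frac{Y(0)}{k_0}-\frac{Y(1)}{k_0+1}\Big),\qquad b:=k_0+c\,g(k_0)-\frac{Y(0)}{k_0}.$$
From (9) and $m_{k_0}/k_0\le g(k_0)\le1$, we get
$$c=\lambda(1+O(\eta)),\qquad b=2\lambda(1+O(\eta)),\qquad c\pi_{k_0}=2+O(\eta).$$
Since $\lambda\eta=o(K^{2/3})$, we have $1<b-c<b<K$ for large $K$. Thus (2) defines parameters $0<u<p<1$, with $p\to1$ and $u\to1/2$.

*Step 3: Mean-field equilibria.* All estimates in this step are uniform over $|j|\le2R$. Since $R=o(\lambda\eta)$, each ratio $\pi_{k+1}/\pi_k=\lambda/(k+1)$ in this window equals $e^{-(1+o(1))\eta}$. Using $\eta R\to0$ and $R^3\sim3/(2\eta)$, we obtain
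$$\delta^2y(k_0+j)=2-(2+O(\eta))e^{-(1+o(1))\eta j}=2\eta j+o(R^{-2}).$$
Also $\delta^2Y(j)=3j/R^3=2\eta j+o(R^{-2})$. The difference $y_{k_0+j}-Y(j)$ vanishes at $j=0$ and $j=1$, and has second differences $o(R^{-2})$. Summing twice gives
$$y_{k_0+j}=Y(j)+o(1)\qquad(|j|\le2R).\tag{12}$$

On $[-1,1]$ we have $|T|<1$ except at $\pm1$ and $\pm1/2$. So all but $o(R)$ of the $2R$ cells in $[k_0-R,k_0+R]$ have both endpoint values in $(0,1/4)$. By Lemma III.4, each such cell gives an attracting equilibrium. Their number is asymptotic to
$$2R\sim(12/\eta)^{1/3}\sim(72K/\ln K)^{1/6}.$$
The endpoint conditions are finitely many strict inequalities, so they persist under small perturbations. This proves part 1.

*Step 4: Microscopic uniqueness.* By (4) and Theorem III.2, it suffices to show that $\sum_kP_k(q)v_k>0$ for all $q\in(0,1)$. Identities (7) and (12) give, uniformly for $-2R\le i<j\le2R$,
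$$k_0\sum_{k=k_0+i}^{k_0+j-1}v_k=Y(j)-Y(i)+o(1).\tag{13}$$
By Lemma III.1, $J:=\{k:v_k<0\}$ is an integer interval. The values of $Y$ at $-R,-R/2,R/2,R$ are $0,1/4,0,1/4$. Hence the sums (13) over the three intervening ranges are positive, negative, and positive. This forces $J$ to be nonempty and contained in $[k_0-R,k_0+R-1]$. Applying (13) to $J$ gives
$$k_0\sum_{k\in J}|v_k|\le\frac14+o(1).$$
On each of the blocks $[k_0-2R,k_0-R-1]$ and $[k_0+R,k_0+2R-1]$, we have $v_k\ge0$. Since $T(2)=26$, each block satisfies $k_0\sum_kv_k=25/8+o(1)$.

Throughout the window, $k=K/2+O(K^{2/3})$, and so
$$\frac{P_{k+1}(q)}{P_k(q)}=\frac{K-1-k}{k}\cdot\frac q{1-q}=\big(1+O(K^{-1/3})\big)\frac q{1-q}.$$
The window has length $4R=o(K^{1/3})$. Let $P^\ast:=\max_{k\in J}P_k(q)>0$. If $q\ge1/2$, every weight in the right block is at least $(1-o(1))P^\ast$. If $q\le1/2$, the same is true of the left block. Both bounds are uniform in $q$. Since $v_k\ge0$ outside $J$,
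$$\sum_kP_k(q)v_k\ge\frac{P^\ast}{k_0}\Big(\frac{25}8-\frac14-o(1)\Big)>0.\qquad∎$$

**Theorem III.6 (Asymptotically exact count).** *As $K\to\infty$,*
$$\mathcal A(K)\sim\Big(\frac{72K}{\ln K}\Big)^{1/6},\qquad\mathcal E(K)\sim2\Big(\frac{72K}{\ln K}\Big)^{1/6}.$$

*Proof.* Between two consecutive attracting equilibria lies another equilibrium, so $2\mathcal A(K)-1\le\mathcal E(K)$. Combine this with Theorems III.4 and III.5. ∎

*Remark III.2.* The attractors constructed above lie in an adherence interval of length $2R/c=O(K^{-5/6})$, and the parameters are specially chosen. The theorem concerns the equilibrium structure of the closure. It does not assert a large error in predicted adherence for large fleets.

## IV. Numerical Example

We use the fleet size and demand rate of [1, Example III.1], namely $K=50$ and $\lambda=10$. We choose $p=0.5873$ and $u=0.1273$, so that $b=29.7777$ and $c=22.54$.

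### A. Mean-field equilibria

Direct evaluation of the Poisson sums gives the following rounded values.

| $k$ | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|
| $h(k)$ | 8.748900 | 9.165860 | 9.469084 | 9.677527 | 9.813063 |
| $y_k$ | −0.5768 | 0.0438 | 0.1007 | 0.0214 | 0.2986 |

By (5), $y$ is negative at $11.5$, $12.5$, and $13.5$. It therefore has seven zeros in $[10,14]$, four of which are attracting. Solving the quadratics (5) gives the attracting adherence levels
$$0.714,\qquad0.745,\qquad0.793,\qquad0.834.$$
Their basins are separated by equilibria at $0.743$, $0.784$, and $0.831$. The steady state predicted by (1) thus varies by twelve percentage points with the initial adherence.

### B. Microscopic equilibrium

Identity (7) gives $v_{11}>0.004$, $-0.007<v_{12}<0$, and $v_{13}>0.019$. By Lemma III.1, $v_{12}$ is the only negative term of $(v_k)$. For every $q\in(0,1)$,
$$\frac{P_{11}(q)P_{13}(q)}{P_{12}(q)^2}=\frac{11\cdot37}{38\cdot12}>0.89 .$$
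The arithmetic–geometric mean inequality yields
$$P_{11}v_{11}+P_{13}v_{13}>2\sqrt{0.004\cdot0.019\cdot0.89}\;P_{12}>0.016\,P_{12}>|v_{12}|\,P_{12}.$$
Hence $S'<1$ on $(0,1)$ by (4). By Theorem III.2, the homogeneous fleet converges almost surely to one adherence level, whatever its initial beliefs.

## V. Conclusion

For constant control and i.i.d. Poisson demand, the convergence and design results of [1] extend from $u\ge p$ to $u\ge p/2$, and no smaller ratio guarantees uniqueness. At ratios approaching $1/2$, the recursion can already have $(1+o(1))(72K/\ln K)^{1/6}$ attracting equilibria, which is asymptotically the largest number possible. This growth comes from replacing random congestion by its mean. Using the binomial map $S$ in place of $s$ keeps the model one-dimensional and recovers exactly the equilibria of a homogeneous fleet, of which there are at most three.

We have not determined the number of microscopic equilibria of a heterogeneous fleet when some $u_i<p_i/2$. That question and the corresponding counts under time-varying demand are left for future work.

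## References

[1] A. S. Brar, R. Su, J. Kaur, and G. Zardini, "Mean-field control of adherence in participation-coupled vehicle rebalancing systems," arXiv:2604.00950, 2026.

[2] A. S. Brar, R. Su, C. G. Cassandras, M. Ng, Y. Li, and G. Zardini, "Vehicle rebalancing under adherence uncertainty," arXiv:2412.16632.

[3] A. Jøsang and R. Ismail, "The beta reputation system," in *Proc. 15th Bled Electronic Commerce Conference*, 2002.

[4] A. S. Brar *et al.*, "Policy map for vehicle rebalancing with incentives under adherence uncertainty," arXiv:2612.20377, 2026.

[5] Y. Li, M. Wang, and C. Courcoubetis, "Myopic best-response dynamics in ride-hailing mean-field games: Convergence, multiplicity, and uniqueness," arXiv:2612.10945, 2026.

[6] S. Yasodharan and R. Sundaresan, "The four levels of fixed-points in mean-field models," arXiv:2106.02807, 2021.

[7] C. Kuehn and J. Mölter, "Preserving bifurcations through moment closures," arXiv:2307.03468, 2023.

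[8] K. M. Rogers, "Sharp van der Corput estimates and minimal divided differences," *Proc. Amer. Math. Soc.*, vol. 133, 2005; arXiv:math/0311013.

[9] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[10] C. W. Sung and K.-K. Leung, "A generalized framework for distributed power control in wireless networks," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[11] I. J. Schoenberg, "On variation diminishing approximation methods," in *On Numerical Approximation*. University of Wisconsin Press, 1959.

[12] B. M. Hill, D. Lane, and W. Sudderth, "A strong law for some generalized urn processes," *Ann. Probab.*, vol. 8, no. 2, 1980.

[13] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
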